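# Sharp Limits on the Spearman-Brown Prophecy for Random Test Forms

Claude

*Autonomous unpublished manuscript*

**Abstract**

It is determined how far a test form of $n$ randomly sampled items can predict the reliability of a longer form of $m$ items, assuming nonnegative item covariances. Lengthening by an integer factor $k$ changes a mean reliability $r$ into a value between $r^k$ and $1-(1-r)^k$. Every value in this range is approached by unidimensional 2-parameter logistic pools with unrestricted item parameters, so unidimensionality does not make the Spearman-Brown formula nearly unbiased. Next, suppose that item scores lie in $[0,1]$, that the mean error variance is at least a fixed $\eta\in(0,1/5]$, and that $m\ge2n$. As $\delta=m/(\eta n^2)\to0$, the smallest worst-case root mean squared error of any prediction formula is asymptotic to $0.3766\ldots(1-n/m)^{1/2}\delta^{1/4}$. For monotone items with $d$ independent traits and $d\delta\to0$, the worst-case error of the Spearman-Brown formula is asymptotic to the larger of this quantity and $\frac3{16}(1-n/m)(d\delta)^{1/2}$. The formula is therefore asymptotically minimax up to a sharp threshold in the number of dimensions.

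Keywords: reliability, Spearman-Brown, item sampling, item response theory, dimensionality, minimax lower bound.

---

A test maker who lengthens a test with reliability $\rho$ by a factor $k$ will usually predict the new reliability by

$$SB(\rho,k)=\frac{k\rho}{1+(k-1)\rho}$$

(Brown, 1910; Spearman, 1910). The prediction is exact for parallel items. Ellis (2023; see also Ellis & Sijtsma, 2024) replaced parallelism by random sampling from an item pool. Under mild regularity conditions, he proved that the formula holds asymptotically in each fixed pool, whatever its dimensionality.

For tests of 10 to 50 items he used simulations with the two-parameter logistic (2PL) model. The reported errors in predicting one mean reliability from another were at most 0.02 with one dimension, but up to 0.12 with five. He concluded that the formula can reasonably be used if the initial test is long or the items are 2PL-unidimensional.

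This article asks how far these findings can be strengthened into guarantees. How large can the bias be in a unidimensional 2PL pool? How long must the initial test be if the pool is unknown? Could a different formula, one that uses all item parameters of the initial test, do better?

The next section reviews earlier work, after which the notation is introduced. A first theorem gives the exact range of the mean reliability after lengthening by an integer factor. Two further theorems give the asymptotic worst-case errors of the best possible formula and of the Spearman-Brown formula, for bounded scores with mean error variance bounded away from zero.

## Earlier Work on Prediction From Sampled Items

Lord (1955) derived standard errors of test statistics under item sampling. In generalizability theory (Cronbach et al., 1972), the one-facet coefficient is a ratio of pool-level variances and obeys the Spearman-Brown formula by construction. Ellis (2023) instead studied the reliability of the particular form that is drawn, and the same quantity is studied here. His theorem holds the pool fixed and gives no error bound that is uniform over pools. It is well known that a poor item can lower the reliability of a given test. The decreases found below are of a different kind, because they occur on average when old and new items come from the same pool.

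The closest mathematical results concern kernel matrices. Backurs et al. (2021) showed that order $\sqrt m$ sampled points are necessary and sufficient to estimate the sum of an $m\times m$ kernel matrix within a constant factor. Shah et al. (2025) obtained the order $\sqrt m/\epsilon^2$ for relative error $\epsilon$. The true-score variance of a test is a similar sum. The exponent $1/4$ in Theorem 2 and the limit $m\approx n^2$ thus have counterparts in their work, as does the use of a rare group of identical items in the lower bound.

Theorem 2 adds the exact constant for predicting reliability, and shows that unidimensional 2PL pools are already the hardest. The exact range in Theorem 1 and the dependence on dimensionality in Theorem 3 appear to have no such counterparts.

## Notation and General Assumptions

### Random Test Forms and Their Reliabilities

As in Ellis (2023), each item $\omega\in\Omega$ has an observed score $X_\omega=T_\omega+E_\omega$ with finite variance. The errors have variances $\varepsilon^2(\omega)>0$ and are uncorrelated with each other and with all true scores. The centred true scores are regarded as vectors in a separable Hilbert space with covariance as inner product. All item characteristics are measurable in $\omega$.

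The items $R_1,R_2,\dots$ are i.i.d. and almost surely distinct. When a pool is described by item types, each type consists of a continuum of copies with independent errors. Write $t_i$ for the centred true score of item $R_i$, and $e_i=\varepsilon^2(R_i)$. The form $\boldsymbol S_n=(R_1,\dots,R_n)$ has reliability

$$\rho(\boldsymbol S_n)=\frac{A_n}{A_n+B_n},\qquad A_n=\|t_1+\dots+t_n\|^2,\qquad B_n=e_1+\dots+e_n .$$

The symbol $\mathbb E$ denotes expectation over the selection of items. The *mean reliability* is $r_n=\mathbb E\rho(\boldsymbol S_n)$.

### Types of Item Pools

A pool is *nonnegative* if no two of its items have a negative covariance. It is *monotone $d$-dimensional* if every $T_\omega$ is a nondecreasing function of the same $d$ independent standard normal traits $\Theta_1,\dots,\Theta_d$. Such pools are nonnegative, because nondecreasing functions of independent variables have nonnegative covariances (Esary et al., 1967).

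A *$d$-dimensional 2PL pool* has binary items with

$$T_\omega=\frac1{1+\exp(-1.7a_\omega(\Theta_{\dim(\omega)}-b_\omega))},\qquad a_\omega>0,\quad b_\omega\in\mathbb R,\quad \dim(\omega)\le d .$$

### Example

Let all items be unidimensional with the same discrimination, chosen such that an item with $b=0$ has reliability $1/2$. Give 10% of the items difficulty 0, and let the common difficulty of the others tend to infinity. The variance of the difficult items vanishes, and so does the reliability of a form that contains nothing else. A form with $K$ items of difficulty 0 therefore has limiting reliability $K/(K+1)$, and

$$r_n\to1-\frac{1-0.9^{\,n+1}}{0.1(n+1)} .$$

The limits are $r_{10}=0.376$ and $r_{50}=0.805$, whereas $SB(r_{10},5)=0.751$. An error above 0.05 is thus possible even in the Rasch model.

## Theorem on Mean Reliabilities at Finite Test Lengths

**Theorem 1.** *Let $m>n\ge1$ and $k=m/n$.*

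*(a) In every nonnegative pool, $r_m\ge r_n^{\,k}$.*

*(b) If $k$ is an integer, then $r_m\le1-(1-r_n)^k$ in every pool.*

*(c) If $0<r<1$ and $r^k\le r'\le1-(1-r)^k$, then there are unidimensional 2PL pools for which $(r_n,r_m)$ is arbitrarily close to $(r,r')$.*

All proofs are in the appendix. The bounds are the formulas used in engineering for $k$ independent components in series and in parallel, and the extreme pools behave accordingly. For the lower bound, nearly error-free items with very small variance are mixed with items that are nearly coin flips. A form is then reliable only if all its items are good. If the good items have the dominant variance instead, one good item suffices.

For example, if $r_{10}=0.80$, the Spearman-Brown formula predicts $r_{50}=0.95$. The sharp bounds are $0.8^5\approx0.33$ and $1-0.2^5\approx0.9997$. Knowing that the pool is 2PL-unidimensional, rather than merely nonnegative, does not narrow this range at all.

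> **Corollary 1.** *For every $J$ and $\zeta>0$ there are a unidimensional 2PL pool and lengths $n_1<\dots<n_J$ at which the mean reliability is alternately above $1-\zeta$ and below $\zeta$.*

By the theorem of Ellis (2023), the reliability in each of these pools nevertheless converges to 1.

## Theorems on the Best Possible Prediction

The pools of Theorem 1 can have very small mean error variance. To exclude this, fix $\eta\in(0,1/5]$ and consider pools with scores in $[0,1]$ and $\mathbb Ee_1\ge\eta$. Among these, let $\mathcal N$ be the nonnegative pools, $\mathcal M_d$ the monotone $d$-dimensional pools, and $\mathcal L_d$ the $d$-dimensional 2PL pools. Then

$$\mathcal L_1\subseteq\mathcal L_d\subseteq\mathcal M_d\subseteq\mathcal N .$$

A *prediction formula* $\psi$ is any measurable function of the true-score variables and error variances of the first $n$ items. It may thus use their exact item parameters. Its error is

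$$\operatorname{RMSE}(\psi)=\big[\mathbb E(\psi-\rho(\boldsymbol S_m))^2\big]^{1/2}.$$

One such formula comes from the usual domain-sampling calculation. Let $\overline{\tau^2}$, $\overline{\varepsilon^2}$ and $\bar c$ be the mean true-score variance, mean error variance and mean inter-item covariance in $\boldsymbol S_n$, and put

$$\hat\rho=\frac{\overline{\tau^2}+(m-1)\bar c}{\overline{\tau^2}+(m-1)\bar c+\overline{\varepsilon^2}} .$$

Throughout this section, $n\ge2$ and $m\ge2n$. Define $q=n/m$, $\delta=m/(\eta n^2)$, and

$$\Delta_0=\frac{15}{32}\Big(\frac5{12}\Big)^{1/4}(1-q)^{1/2}\,\delta^{1/4},\qquad \Delta_d=\frac3{16}(1-q)(d\delta)^{1/2}\quad(d\ge1).$$

The limits below are uniform over all admissible $n$, $m$ and $d$.

**Theorem 2.** *Let $\mathcal L_1\subseteq\mathcal C\subseteq\mathcal N$.*

*(a) As $\delta\to0$,*

$$\inf_\psi\,\sup_{\mathcal C}\operatorname{RMSE}(\psi)=(1+o(1))\,\Delta_0,$$

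*and $\hat\rho$ attains this asymptotic value.*

*(b) For every $\delta$, the left-hand side is at least $\delta/(7(\delta+3000))$.*

Predictions can therefore be uniformly accurate if and only if $m=o(n^2)$. Even for doubling a test, the best uniform rate is only $n^{-1/4}$. This limit does not depend on dimensionality, but the performance of the Spearman-Brown formula does.

**Theorem 3.** *Let $\mathcal L_d\subseteq\mathcal C\subseteq\mathcal M_d$. As $d\delta\to0$,*

$$\sup_{\mathcal C}\operatorname{RMSE}\big(SB(\rho(\boldsymbol S_n),m/n)\big)=(1+o(1))\max(\Delta_0,\Delta_d).$$

The term $\Delta_0$ is sampling error. The term $\Delta_d$ is overprediction, which arises because the formula treats all true-score variance of the short form as if the new items will share it. The result is a maximum rather than a sum because the two errors are produced by different items, which must divide the universe-score variance between them.

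> **Corollary 2.** *The worst-case error of the Spearman-Brown formula over $\mathcal L_d$, or over $\mathcal M_d$, tends to 0 if and only if $dm/n^2\to0$.*

> **Corollary 3.** *Let $\delta\to0$. Over either class, the ratio of this worst-case error to that of the best formula tends to 1 if and only if*
> $$\limsup\; d(1-q)\sqrt\delta\;\le\;\tfrac{25}4\sqrt{5/12}=4.03\ldots$$

## Discussion

Ellis (2023) named two circumstances in which the Spearman-Brown formula can reasonably be used. The first, 2PL-unidimensionality, does not yield a guarantee. The small biases in his simulations depend on the item parameter distributions as well as on the number of dimensions. Theorem 1 does not contradict those simulations, since its pools use parameters outside the simulated ranges.

The second circumstance, a long initial test, does yield a guarantee in the classes of Theorem 3. There, "long" means that $n$ is large compared with $\sqrt{dm}$. For doubling a test, the formula is asymptotically minimax up to a constant times $\sqrt n$ dimensions. It remains uniformly consistent for $d=o(n)$, and no further. The formula $\hat\rho$ is asymptotically minimax in every dimension.

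Theorems 2 and 3 concern worst cases. Their extreme pools contain mostly uninformative items, and their sharp constants should not be read as numerical approximations for a typical ten-item test. Two questions are not settled here: whether Theorem 1(b) extends to non-integer factors in nonnegative pools, and how large the bias can be within a prescribed range of item parameters.

# Appendix

Three lemmas are established first, followed by the theorems and their corollaries.

### Lemmas

A *step item* has score $1\{\Theta_j>b\}$ and no error. A *flat item* is binary and independent of the traits, with a variance in $(0,1/4)$ that is entirely error.

**Lemma 1.** *In a pool of step and flat items, the item types can be replaced by sequences of 2PL types on the same traits, without lowering any error variance, such that the reliability of every finite form converges to its original value.*

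**Proof of Lemma 1.** For a step item, keep $b$ and let $a\to\infty$. Its true score converges in mean square and its error variance tends to 0.

For a flat item with variance $\sigma^2$, let $a\to0$. For small $a$, the 2PL error variance exceeds $\sigma^2$ at $b=0$ and vanishes as $b\to\infty$, so $b$ can be chosen to make it exactly $\sigma^2$. The true-score variance is at most $(1.7a/4)^2\to0$.

Thus $A_n$ and $B_n$ converge for every form, and the limit of $A_n+B_n$ is positive. ∎

By bounded convergence, mean reliabilities converge too. With two item types there are only $2^m$ type sequences. The RMSE of a function of the first $n$ types then converges uniformly in that function and in the mixing proportion. Lower bounds for such pools may therefore be proved with step and flat items.

For a pool in $\mathcal N$, write

$$\mu=\mathbb Et_1,\quad v=\|\mu\|^2,\quad \xi_i=t_i-\mu,\quad s=\mathbb E\|\xi_1\|^2,\quad g_i=\langle t_i,\mu\rangle,\quad e=\mathbb Ee_1 .$$

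Here $v$ is the universe-score variance, and $\mathbb Eg_1=\mathbb E\langle t_1,t_2\rangle=v$. The assumptions give

$$0\le\langle t_i,t_j\rangle\le\tfrac14,\qquad 0\le g_i\le\tfrac12\sqrt v,\qquad e_i\le\tfrac14,\qquad \frac1{ne}\le\frac m{n^2e}\le\delta. \tag{1}$$

The next lemma adapts the standard bound on the total influence of a monotone Boolean function (O'Donnell, 2014, Chapter 2).

**Lemma 2.** *Consider a pool in $\mathcal M_d$, and let $I$ indicate that $R_1$ belongs to a given measurable set of items. Then*

$$\mathbb E\big(I\|t_1\|^2\big)\le\sqrt{d/3}\;\|\mathbb E(It_1)\| .$$

*In particular, $s\le\sqrt{dv/3}$.*

**Proof of Lemma 2.** Transform the traits increasingly to independent uniform variables $U_1,\dots,U_d$. For nondecreasing $G$ with values in $[0,1]$,

$$\operatorname{var}G(U_1)\le\tfrac12\iint|G(u)-G(u')|\,du\,du'=\int_0^1G(u)(2u-1)\,du .$$

The Efron-Stein inequality (Steele, 1986) bounds the variance of a function of independent variables by the sum over $j$ of its mean conditional variance given all variables except the $j$-th. Applying the display to each conditional variance gives $\|t_1\|^2\le\langle t_1,\sum_j(2U_j-1)\rangle$. Multiply by $I$, average over items, and apply the Cauchy-Schwarz inequality with $\|\sum_j(2U_j-1)\|^2=d/3$. ∎

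Let $f(y)=y/(1+y)$ and $x=mv/e$. For $j\in\{n,m\}$, define

$$y_j=x+\frac{ms}{je},\qquad L_j=\frac{2m}{je}\sum_{i=1}^j(g_i-v).$$

The $L_j$ have mean 0, and $\mathbb EL_nL_m=\mathbb EL_m^2=q\,\mathbb EL_n^2$. Since $\mathbb Eg_1^2\le v^{3/2}/2$ by (1),

$$\mathbb E(L_n-L_m)^2=(1-q)\mathbb EL_n^2,\qquad \mathbb EL_n^2\le\frac{4m^2}{ne^2}\mathbb Eg_1^2\le2x^{3/2}\sqrt\delta. \tag{2}$$

Write $O_2(\sqrt\delta)$ for a random variable whose root mean square is at most an absolute constant times $\sqrt\delta$.

**Lemma 3.** *For every pool in $\mathcal N$ and $\delta\le1$,*

$$\begin{aligned}
SB(\rho(\boldsymbol S_n),m/n)&=f(y_n)+f'(y_n)L_n+O_2(\sqrt\delta),\\
\rho(\boldsymbol S_m)&=f(y_m)+f'(y_m)L_m+O_2(\sqrt\delta),\\
\hat\rho&=f(y_m)+f'(y_m)L_n+O_2(\sqrt\delta).
\end{aligned}$$

**Proof of Lemma 3.** We first write each left-hand side as $Y/(Y+D)$, where

$$D=\frac{B_j}{je},\qquad Y=y+L+W\ge0,\qquad \mathbb EW^2\le9y\delta, \tag{3}$$

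and $y$ and $L$ are as in the corresponding right-hand side.

The four terms in the Hoeffding (1948) decomposition

$$\langle t_1,t_2\rangle=v+(g_1-v)+(g_2-v)+\langle\xi_1,\xi_2\rangle$$

are orthogonal, so $\mathbb E\langle\xi_1,\xi_2\rangle^2\le\mathbb E\langle t_1,t_2\rangle^2\le v/4$. Also $\|\xi_1\|^2=\|t_1\|^2-2g_1+v\le1/2$.

For the first two lines, take $Y=mA_j/(j^2e)$ with $j=n$ and $j=m$, respectively. Then $W=\frac m{j^2e}\big(\|\sum_{i\le j}\xi_i\|^2-js\big)$, and

$$\mathbb EW^2=\frac{m^2}{j^4e^2}\Big(j\operatorname{var}\|\xi_1\|^2+2j(j-1)\mathbb E\langle\xi_1,\xi_2\rangle^2\Big)\le\frac{m^2}{e^2}\Big(\frac s{2j^3}+\frac v{2j^2}\Big)\le\frac{y_j\delta}2 .$$

For the third line, take $j=n$ and $Y=(\overline{\tau^2}+(m-1)\bar c)/e$, which has mean $y_m$. Let $\bar g$ be the mean of $g_1,\dots,g_n$, and let $M$ be the mean of $\langle\xi_i,\xi_l\rangle$ over $i<l\le n$. Then

$$eW=\big(\overline{\tau^2}-s-v\big)-2(\bar g-v)+(m-1)M .$$

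The three terms have mean squares at most $(s+v)/(4n)$, $v/n$ and $m^2v/n^2$. Each bound is at most $e^2y_m\delta$ by (1), which proves (3).

Now consider any of the three cases. We have

$$\Big|\frac Y{Y+D}-f(Y)\Big|=\frac{Y|D-1|}{(Y+D)(Y+1)}\le|D-1|,\qquad \mathbb E(D-1)^2\le\frac1{4ne}\le\frac\delta4 .$$

Put $z=(L+W)/(1+y)$, and note that $|z|\le1+Y$. Direct calculation gives

$$|f(Y)-f(y)-f'(y)(L+W)|=\frac{z^2}{1+Y}\le\min(z^2,|z|)\le\frac{4L^2}{(1+y)^2}+\frac{2|W|}{1+y},$$

where the last step distinguishes $|L|\ge|W|$ from $|L|<|W|$. By (3), both $W/(1+y)$ and $f'(y)W$ are $O_2(\sqrt\delta)$.

Finally, $L$ is a sum of independent centred terms, each bounded in absolute value by $\sqrt{x\delta}$. By (2) and $x\le y$,

$$\mathbb EL^4\le3(\mathbb EL^2)^2+x\delta\,\mathbb EL^2\le14(1+y)^4\delta .$$

Hence $L^2/(1+y)^2=O_2(\sqrt\delta)$ as well. ∎

### Mean Reliabilities

**Proof of Theorem 1.** (a) We use a Laplace representation, a standard device for comparing i.i.d. sums of different lengths (e.g., Lamkin & Tkocz, 2020). By Tonelli's theorem and symmetry,

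$$1-r_n=n\int_0^\infty\mathbb E\big[e_1\exp(-\lambda B_n)\exp(-\lambda A_n)\big]\,d\lambda .$$

The function $\varphi(\lambda)=\mathbb E\exp(-\lambda e_1)$ is smooth on $(0,\infty)$ and decreases strictly from 1 to 0. Let $\mathbb E_\lambda$ refer to independent items with the following densities relative to the pool: $e_1\exp(-\lambda e_1)/(-\varphi'(\lambda))$ for $R_1$, and $\exp(-\lambda e_i)/\varphi(\lambda)$ for $R_i$ with $i\ge2$. This distribution does not depend on $n$.

The integrand equals $-\varphi'(\lambda)\varphi(\lambda)^{n-1}\mathbb E_\lambda\exp(-\lambda A_n)$. Substituting $u=\varphi(\lambda)$ yields

$$r_n=\int_0^1h_n(u)\,nu^{n-1}du,\qquad h_n(u)=1-\mathbb E_\lambda\exp(-\lambda A_n)\in[0,1].$$

Nonnegative covariances imply $A_m\ge A_n$, and hence $h_m\ge h_n$.

Put $u_*=r_n^{1/n}$, and let $\chi$ be the indicator of $[0,u_*]$. Then $\int_0^1(h_n-\chi)u^{n-1}du=0$, so

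$$\int_0^1(h_n-\chi)u^{m-1}du=\int_0^1(h_n-\chi)\big(u^{m-n}-u_*^{m-n}\big)u^{n-1}du\ge0,$$

because the two bracketed factors never have opposite signs. Consequently $r_m\ge\int_0^1h_n\,mu^{m-1}du\ge u_*^m=r_n^k$.

(b) Split $\boldsymbol S_m$ into $k$ independent forms of length $n$, with true-score variances $A^{(l)}$ and error variances $B^{(l)}$. The triangle and Cauchy-Schwarz inequalities give

$$A_m\le\Big(\sum_l\sqrt{A^{(l)}}\Big)^2\le B_m\sum_l\frac{A^{(l)}}{B^{(l)}} .$$

Therefore $1-\rho(\boldsymbol S_m)=(1+A_m/B_m)^{-1}\ge\prod_l(1+A^{(l)}/B^{(l)})^{-1}$. The factors are independent, each with mean $1-r_n$.

(c) Take $0=u_0<\dots<u_J=1$, a set $G\subseteq\{1,\dots,J\}$, and $\kappa\in(0,1)$. Let type $j$ have probability $u_j-u_{j-1}$ and variance $\sigma_j^2=\kappa^{J-j}/5$. It is a step item on $\Theta_1$ if $j\in G$, and a flat item otherwise.

The highest type in a form of length $l$ is $j$ with probability $u_j^l-u_{j-1}^l$. On this event, if $j\in G$, then $A_l\ge\sigma_j^2$ and $B_l\le l\kappa\sigma_j^2$. If $j\notin G$, then $B_l\ge\sigma_j^2$ and $A_l\le l^2\kappa\sigma_j^2$. Hence, as $\kappa\to0$,

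$$r_l\to\sum_{j\in G}\big(u_j^l-u_{j-1}^l\big)\quad\text{for every }l. \tag{4}$$

By Lemma 1, unidimensional 2PL pools approach these values simultaneously at any finite set of lengths.

Let $G$ correspond to the single interval from $u$ to $(r+u^n)^{1/n}$. The limit of $r_n$ is then $r$, and the limit of $r_m$ is $(r+u^n)^k-u^m$. As $u^n$ runs from 0 to $1-r$, the latter moves continuously from $r^k$ to $1-(1-r)^k$. ∎

**Proof of Corollary 1.** In (4), take $u_j=\exp(-N^{-2j})$ for $0<j<J$, and put $n_j=N^{2j-1}$. Then $u_j^{n_j}-u_{j-1}^{n_j}\to1$ for each $j$ as the integer $N\to\infty$. Let $G$ consist of the odd indices. ∎

### Prediction Errors

**Proof of Theorem 2.** *Upper bound in (a).* By Lemma 3,

$$\hat\rho-\rho(\boldsymbol S_m)=f'(y_m)(L_n-L_m)+O_2(\sqrt\delta).$$

By (2) and $f'(y_m)\le f'(x)$, the first term has mean square at most

$$\frac{2x^{3/2}}{(1+x)^4}(1-q)\sqrt\delta\le\Delta_0^2, \tag{5}$$

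with equality in (5) at $x=3/5$. Since $q\le1/2$, we have $\sqrt\delta=o(\Delta_0)$.

*Lower bound in (a).* Mix step items $1\{\Theta_1>0\}$, in proportion $p$, with flat items of variance $\eta'$. If $K_j$ counts the step items in $\boldsymbol S_j$, then

$$\rho(\boldsymbol S_m)=H(K_m),\qquad H(K)=\frac{K^2}{K^2+4\eta'(m-K)} .$$

Put $p_0=(12\eta/(5m))^{1/2}$ and $\eta'=\eta/(1-2p_0)$. As $\delta\to0$, we have $n\ge2/(\eta\delta)\to\infty$, $p_0\to0$, and $np_0=(12/(5\delta))^{1/2}\to\infty$. Fix $\gamma\in(0,1/2)$, and let $p$ range over $[(1-\gamma)p_0,(1+\gamma)p_0]$. For small $\delta$, we have $\eta'<1/4$ and all these pools have mean error variance at least $\eta$. By Lemma 1, it suffices to prove the bound for them.

Let $Q=[(1-2\gamma)mp_0,(1+2\gamma)mp_0]$. We have $H'(K)\ge2H(K)(1-H(K))/K$, and $H(ump_0)\to f(3u^2/5)$ uniformly for $u\in[0,2]$. Therefore

$$\min_QH'\ge\frac{c_\gamma+o(1)}{mp_0},\qquad\text{where } c_\gamma\to2\cdot\frac38\cdot\frac58=\frac{15}{32}\text{ as }\gamma\to0. \tag{6}$$

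Given $\psi$, choose $\hat K\in Q$ such that $H(\hat K)$ is nearest to $\psi$. If $K_m\in Q$, then $|\psi-H(K_m)|\ge|\hat K-K_m|\min_QH'$. If $K_m\notin Q$, then $|K_m-mp|\ge\gamma mp_0$ and $|\hat K-K_m|\le4|K_m-mp|$. The latter event contributes at most

$$\frac{16\,\mathbb E(K_m-mp)^4}{(\gamma mp_0)^2}=O(\gamma^{-2})$$

to $\mathbb E(\hat K-K_m)^2$. Thus

$$\operatorname{RMSE}(\psi)^2\ge\big(\min_QH'\big)^2\big[\mathbb E(\hat K-K_m)^2-O(\gamma^{-2})\big]. \tag{7}$$

Put $\hat p=(\hat K-K_n)/(m-n)$. Since the added items are independent of the first $n$,

$$\mathbb E(\hat K-K_m)^2=(m-n)^2\,\mathbb E(\hat p-p)^2+(m-n)p(1-p).$$

We use the van Trees inequality (Gill & Levit, 1995) in the following form. Let $\nu$ be a continuously differentiable density on a closed interval in $(0,1)$ that vanishes at the endpoints. For any estimator based on $n$ Bernoulli($p$) observations, the $\nu$-average of its mean squared error is at least

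$$\Big[\int\frac{n\,\nu(p)}{p(1-p)}dp+\int\frac{\nu'(p)^2}{\nu(p)}dp\Big]^{-1}.$$

Take $\nu(p)=(\gamma p_0)^{-1}\cos^2\big(\pi(p-p_0)/(2\gamma p_0)\big)$ on our range of $p$. The second integral is $\pi^2/(\gamma p_0)^2=o(n/p_0)$, so the bound is at least $(1-\gamma-o(1))p_0/n$. The $\nu$-average of $\mathbb E(\hat K-K_m)^2$ is consequently at least

$$(1-\gamma-o(1))\,p_0\Big(\frac{(m-n)^2}n+m-n\Big)=(1-\gamma-o(1))\frac{p_0m^2(1-q)}n,$$

which tends to infinity. By (6) and (7), uniformly in $\psi$,

$$\sup_p\operatorname{RMSE}(\psi)^2\ge(1-\gamma-o(1))\,c_\gamma^2\,\frac{1-q}{np_0}.$$

Since $(15/32)^2(1-q)/(np_0)=\Delta_0^2$, letting $\gamma\to0$ proves (a).

*Part (b).* Use the same two types with $\eta'=6\eta/5$, and compare $p=0$ with $p=1/(6n)$. Both pools have mean error variance at least $\eta$. Let $\psi_0$ be the prediction when $K_n=0$. For $p=0$, the RMSE is $|\psi_0|$.

For $p=1/(6n)$, we have $P(K_n=0)\ge5/6$. The independent binomial variable $K'=K_m-K_n$ has mean at least $m/(12n)\ge1/6$. The Paley-Zygmund inequality gives

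$$P\big(K'\ge\tfrac12\mathbb EK'\big)\ge\frac{(\mathbb EK')^2}{4\,\mathbb EK'^2}\ge\frac{\mathbb EK'}{4(1+\mathbb EK')}\ge\frac1{28}.$$

With probability above $1/36$, therefore, $K_n=0$ and $K_m\ge m/(24n)$. On that event $H(K_m)\ge h:=\delta/(\delta+3000)$. If $|\psi_0|<h/7$, the RMSE in the second pool is at least $\frac16\cdot\frac67h=h/7$. ∎

**Proof of Theorem 3.** Put $\beta=ms/(ne)$, so that $y_n=x+\beta$ and $y_m=x+q\beta$. Lemma 2 and (1) give $\beta\le\sqrt{dx\delta/3}$. Hence $\beta/(1+x)\le\sqrt{d\delta/12}\to0$, uniformly over $\mathcal M_d$. It follows that $f'(y_j)=(1+o(1))f'(x)$ and

$$f(y_n)-f(y_m)=(1+o(1))(1-q)\beta f'(x).$$

Since $q\le1/2$, both $\mathbb EL_n^2$ and $\mathbb EL_m^2$ are at most $2\,\mathbb E(L_n-L_m)^2$. Lemma 3 and (2) now show that the Spearman-Brown formula has

$$\operatorname{RMSE}=(1+o(1))\,f'(x)\big[(1-q)\mathbb EL_n^2+(1-q)^2\beta^2\big]^{1/2}+O(\sqrt\delta), \tag{8}$$

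uniformly over $\mathcal M_d$.

*Upper bound.* If $v=0$, the bracket vanishes, so assume $v>0$. Put $\zeta=\delta^{1/8}$, let $I$ indicate that $g_1\le\zeta\sqrt v$, and let $w=\mathbb E(Ig_1)/v\in[0,1]$. Then

$$\mathbb Eg_1^2\le\zeta v^{3/2}+\tfrac12(1-w)v^{3/2}.$$

Using this in (2) and (5) gives

$$f'(x)^2(1-q)\mathbb EL_n^2\le(1-w+2\zeta)\Delta_0^2 .$$

By Markov's inequality, $P(I=0)\le\sqrt v/\zeta$. The items with $I=0$ thus contribute at most $\sqrt v/(4\zeta)$ to $\mathbb E\|t_1\|^2$. For the other items, nonnegative covariances give $\|\mathbb E(It_1)\|^2\le\langle\mathbb E(It_1),\mu\rangle=wv$. Lemma 2 therefore yields

$$s\le\sqrt{dwv/3}+\frac{\sqrt v}{4\zeta},\qquad\text{so that}\qquad\beta\le\sqrt{x\delta}\,\Big(\sqrt{dw/3}+\frac1{4\zeta}\Big).$$

The maximum of $f'(x)\sqrt{x/3}$ is $3/16$, attained at $x=1/3$. Hence

$$f'(x)(1-q)\beta\le\sqrt w\,\Delta_d+O(\delta^{3/8}).$$

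Substitution in (8) gives

$$\operatorname{RMSE}\le(1+o(1))\big[(1-w)\Delta_0^2+w\Delta_d^2\big]^{1/2}+o(\Delta_0)\le(1+o(1))\max(\Delta_0,\Delta_d).$$

*Lower bound.* Theorem 2 supplies the bound $(1-o(1))\Delta_0$. To obtain $\Delta_d$, put

$$p=2\sqrt{d\eta/m}=2\eta q\sqrt{d\delta}\to0 .$$

With probability $p$, draw a step item $1\{U_j>u\}$, where $j$ is uniform on $\{1,\dots,d\}$ and $u$ is uniform on $(0,1)$. Otherwise draw a flat item with variance $\eta/(1-p)$. In this pool,

$$e=\eta,\qquad \mu=\frac pd\sum_j\big(U_j-\tfrac12\big),\qquad v=\frac{p^2}{12d},\qquad s=\frac p6-v .$$

Therefore $x=1/3$ and $\beta=(1+o(1))\sqrt{d\delta}/3$. Under the approximation in Lemma 1, the values of $e$, $v$ and $s$ converge by bounded convergence. Some pool in $\mathcal L_d$ thus has the same $x$ and $\beta$ up to factors $1+o(1)$. By (8), its RMSE is at least $(1-o(1))\Delta_d-O(\sqrt\delta)$. Since $\sqrt\delta=o(\Delta_0)$, the two lower bounds together prove the theorem. ∎

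**Proof of Corollaries 2 and 3.** If $d\delta\to0$, the worst-case error tends to 0 by Theorem 3. Conversely, suppose that it tends to 0. Then $\delta\to0$ by Theorem 2(b).

Assume that $d\delta\ge\kappa>0$ along a subsequence. By Theorem 3, we may decrease $\kappa$ so that the worst-case error over $\mathcal L_{d'}$ is at least $\Delta_{d'}/2$ whenever $d'\delta\le\kappa$. Take $d'=\lfloor\kappa/\delta\rfloor\le d$. Since $\mathcal L_{d'}\subseteq\mathcal L_d$, the error is at least $\frac3{64}\sqrt{d'\delta}\to\frac3{64}\sqrt\kappa$, a contradiction. This proves Corollary 2.

Each of the two conditions in Corollary 3 implies $d\delta\to0$: the first by Theorem 2 and Corollary 2, and the second directly. By Theorems 2 and 3, the ratio then tends to 1 if and only if $\limsup\Delta_d/\Delta_0\le1$. Squaring and simplifying gives the stated threshold. ∎
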